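# Distributional regression: CRPS-error bounds for every local minimizer in Gaussian location mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for model fitting with the Continuous Ranked Probability Score (CRPS) usually concern an exact minimizer, whereas in non-convex models numerical methods deliver only local ones. We bound the resulting loss for univariate mixtures of $k$ Gaussian distributions with a fixed common variance $\sigma^2$. The data distribution is arbitrary with finite mean, and may be empirical. When the centers range over an interval of length $R$, every local minimizer has excess risk at most $\exp(2R^2/\sigma^2)$ times the smallest one, for all $k$ and without separation. For fixed $k$, the worst factor has exact order $(1+R/\sigma)^{2k-1}$ with fitted weights ($k\ge2$) and $1+R/\sigma$ with equal weights ($k\ge7$). For equal weights we also prove a bound in Kolmogorov distance that is free of $R$, and show that gradient descent reaches it from any distinct initial centers. Applications include fast rates for all local minimizers in a well-specified regression model with mixture errors and bounded covariates.

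## 1 Introduction

**Motivation and related literature.** A parametric predictive distribution $F_{\theta,x}$ for a real response $Y$ given $X=x$ is commonly fitted by minimizing

$$\hat{\mathcal R}_n(F_\theta)=\frac1n\sum_{i=1}^nS(F_{\theta,X_i},Y_i),\tag{1}$$

where $S$ is the CRPS (Gneiting and Raftery, 2007). Dombry and Zaoui (2024) proved that a global minimizer of (1) over a compact subset of $\mathbb R^K$ has estimation error $O(\sqrt{K\log n/n})$, under Lipschitz and sub-Gaussian assumptions. Further risk bounds and minimax rates appear in Pic et al. (2023), Madrid Padilla et al. (2025) and Kunkel et al. (2026).

When (1) is not convex, a theorem about the global minimizer need not describe the fitted model. Gaussian mixtures are the basic example. They are used in forecasting with fitted weights (Raftery et al., 2005) and with equal weights, as dressed ensembles (Bröcker and Smith, 2008). Zhang (2023) fits them by gradient descent on the CRPS, without a global guarantee.

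For the logarithmic score, local optima can be very poor. With $k\ge3$ equal weights, the population likelihood can have arbitrarily bad local maxima, even on the line (Jin et al., 2016). Positive results include:

- the kernel distance for symmetric two-component mixtures (Alon et al., 2021);
- over-parametrized gradient EM for well-separated mixtures (Zhou et al., 2025);
- population EM for univariate mixtures with free weights (arXiv:2612.34252).

These results assume that the data come from a Gaussian mixture. A population landscape can be transferred to large samples when its critical points are non-degenerate (Mei et al., 2018), but this condition fails when components merge. Univariate mixtures can also be learned by dedicated algorithms (Li and Schmidt, 2017; Wu and Yang, 2020), which leaves open the behavior of the score that forecasters minimize.

**Contributions.** We prove an oracle inequality for every local minimizer of the CRPS over Gaussian location mixtures with fixed variance and centers in a compact interval. It holds for every data distribution with finite mean, and its constant is explicit and independent of the number of components. To our knowledge, no such inequality was known for these models. We find the exact order of the best constant for fixed $k$ ($k\ge2$ for free weights, $k\ge7$ for equal weights). For equal weights we also treat unbounded parameter sets and gradient descent.

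Counting zeros by total positivity is classical for mixtures (Karlin, 1968; Lindsay, 1983), and determinantal certificates are used in super-resolution (Schiebinger et al., 2018). Such arguments give exact recovery for noiseless data. Arbitrary data call for a quantitative version, which we obtain from a lower bound on Gaussian determinants that does not depend on their size.

**Structure of the paper.** Section 2 sets out the models and goals. Section 3 states the main results, and Section 4 applies them to regression. All proofs are in the appendices.

## 2 Background on mixture fitting and main goals

### 2.1 The CRPS and Gaussian mixtures

We identify a distribution with its c.d.f. and write $\mathcal P_1$ for the distributions with finite mean. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The CRPS is $S(F,y)=\|F-\mathbf 1_{[y,\infty)}\|^2$. For $G\in\mathcal P_1$, the excess risk of $F_\theta$ is

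$$\mathcal E_G(\theta)=\mathbb E_{Y\sim G}[S(F_\theta,Y)-S(G,Y)]=\|F_\theta-G\|^2 .$$

If $G$ is an empirical distribution, $\mathcal E_G$ differs from the empirical CRPS by a constant.

Fix $\sigma>0$ and a closed interval $I$ with non-empty interior. With $\Phi$ the standard normal c.d.f., set

$$F_\theta(y)=\sum_{j=1}^k\lambda_j\Phi\Big(\frac{y-\mu_j}{\sigma}\Big).$$

With *free weights*, $\theta=(\lambda,\mu)$ ranges over $\Theta=\Lambda_k\times I^k$, where $\Lambda_k$ is the simplex. This is convex aggregation with trainable components. With *equal weights*, $\lambda_j=1/k$ and $\theta=\mu$ ranges over $\Theta=I^k$. A center is *active* if its weight is positive.

### 2.2 Local minimizers

Local minimizers are taken relative to $\Theta$ and need not be strict. For equal weights a weaker notion suffices.

**Definition 1.** A point $\mu\in I^k$ is *stable* for $G$ if two conditions hold. First, it satisfies the first-order necessary conditions for a minimum of $\mathcal E_G$ on $I^k$. Second, whenever $\mu_i=\mu_j$ is interior to $I$ with $i\ne j$, the second derivative in the direction that moves these two centers apart at equal speed is nonnegative.

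Every local minimizer is stable. We have three goals.

**Goal 1:** compare every local minimizer with the global minimizer, for arbitrary $G$.

**Goal 2:** determine the worst-case price of local optimization.

**Goal 3:** obtain a guarantee for gradient descent without a compact parameter set.

## 3 Main results

### 3.1 An oracle inequality for all local minimizers

Let $I$ be compact with length $R$. The active centers of $\theta$ cut $I$ into intervals of lengths $L_0,\dots,L_p$. Define

$$Q(\theta)=\sigma^{-2}\sum_{i=0}^pL_i^2\ \le\ R^2/\sigma^2 .$$

**Theorem 1.** *Let $I$ be compact, $k\ge1$ and $G\in\mathcal P_1$. Let $\theta$ be a local minimizer of $\mathcal E_G$ with free weights, or a stable point with equal weights. Then*

$$\mathcal E_G(\theta)\le e^{2Q(\theta)}\min_{\theta'\in\Theta}\mathcal E_G(\theta').$$

The factor can be read off the fitted model, so it serves as a certificate. It is close to $1$ when the active centers are finely spread over $I$. In the special case where $G$ belongs to the model, every local minimizer recovers $G$.

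Let $\rho_{\rm free}(k,R)$ and $\rho_{\rm eq}(k,R)$ be the smallest constants $\rho\ge1$ such that $\mathcal E_G(\theta)\le\rho\min_\Theta\mathcal E_G$ for all $G\in\mathcal P_1$ and all local minimizers $\theta$. Both are at most $e^{2R^2/\sigma^2}$. We write $\rho$ for the constant of the model at hand.

**Corollary 1.** *Let $I$ be compact and let $Y_1,\dots,Y_n$ be i.i.d. with distribution $F^*\in\mathcal P_1$. Any measurable choice $\hat\theta_n$ of a local minimizer of the empirical CRPS satisfies*

$$\mathbb E\big[\mathcal E_{F^*}(\hat\theta_n)\big]\le2\rho\min_{\Theta}\mathcal E_{F^*}+\frac{8\rho}{n}\int F^*(1-F^*).$$

In a well-specified model, all local minimizers thus attain the rate $1/n$, uniformly in $k$, the weights and the centers in $I$. Unlike the bound of Dombry and Zaoui for the global minimizer, this one multiplies the approximation error by a constant.

### 3.2 The exact price of local optimization

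**Theorem 2.** *There are a universal constant $c>0$ and constants $c_k,C_k>0$ depending only on $k$ such that, for all $R>0$:*

*i) for $k\ge2$,*
$$\Big(\frac{cR}{k\sigma}\Big)^{2k-1}\le\rho_{\rm free}(k,R)\le C_k\Big(1+\frac R\sigma\Big)^{2k-1};$$

*ii) for $k\ge7$,*
$$c_k\Big(1+\frac R\sigma\Big)\le\rho_{\rm eq}(k,R)\le C_k\Big(1+\frac R\sigma\Big),$$
*and the upper bound holds for all $k$.*

Freeing the weights therefore raises the exponent from $1$ to $2k-1$. Both lower bounds come from local minimizers with positive definite Hessian.

Taking $R=ek\sigma/c$ in i) gives $\rho_{\rm free}\ge e^{2k-1}$, and the construction then has $Q(\theta)=e^2k/c^2$. So for free weights, the dependence on $Q(\theta)$ in Theorem 1 is optimal up to the constant in the exponent.

### 3.3 Beyond compactness

With equal weights, the length of $I$ disappears when errors are measured in Kolmogorov distance.

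**Theorem 3.** *For each $k$ there is a constant $C_k$ with the following property. Let $I$ be any closed interval, possibly $\mathbb R$. Let $\mu\in I^k$ be stable for $G\in\mathcal P_1$, let $\nu\in I^k$, and set*
$$\eta=\min\big(\|G-F_\nu\|_\infty,\ \sigma^{-1/2}\|G-F_\nu\|\big).$$
*Then $\|F_\mu-F_\nu\|_\infty\le C_k\eta$. If $\eta\le1/C_k$, then also $\|F_\mu-F_\nu\|\le C_k\sigma^{1/2}\eta$.*

**Theorem 4.** *Consider equal weights, $I=\mathbb R$ and $G\in\mathcal P_1$. For any step size $0<\gamma\le k\sigma$ and any initial point with distinct coordinates, the iteration $\mu\leftarrow\mu-\gamma\nabla\mathcal E_G(\mu)$ converges to a stable point.*

**Corollary 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. from an equal-weight mixture $F_\nu$, with $\nu\in\mathbb R^k$ arbitrary. Let $\delta\in(0,1)$ and $n\ge C_k^2\log(2/\delta)$, with $C_k$ from Theorem 3. With probability at least $1-\delta$, every run of gradient descent on the empirical CRPS as in Theorem 4 has a limit $\hat\mu$ satisfying*
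$$\mathcal E_{F_\nu}(\hat\mu)\le C_k^2\,\sigma\log(2/\delta)/n .$$

This covers the univariate mixtures on which likelihood ascent fails in Jin et al. (2016).

## 4 Examples of models for distributional regression

We now allow covariates. Write $F^*_x$ for the conditional c.d.f. of $Y$ and $\mathcal R(F)=\mathbb E[S(F_X,Y)]$. The excess risk is then $\mathcal R(F)-\mathcal R(F^*)=\mathbb E\|F_X-F_X^*\|^2$.

### 4.1 EMOS with mixture errors

Consider the equal-weight model $F_{(\beta,\mu),x}(y)=F_\mu(y-\beta^\top x)$, with $(\beta,\mu)\in\mathbb R^d\times\mathbb R^k$ unrestricted. It is a homoscedastic Ensemble Model Output Statistics (EMOS) model that allows skewed or multimodal errors.

**Proposition 1.** *Assume $Y=\beta_*^\top X+\xi$, where $\xi\sim F_\nu$ is independent of $X$, and $X$ is bounded with invertible covariance matrix. There is a constant $C$, depending on $k$, $\sigma$ and the law of $(X,Y)$, such that the following holds for $\delta\in(0,1)$ and an i.i.d. sample of size $n\ge C\log(2/\delta)$. With probability at least $1-\delta$, every local minimizer $\hat\theta$ of (1) satisfies*
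$$\mathcal R(F_{\hat\theta})-\mathcal R(F^*)\le C\log(2/\delta)/n .$$

The centers $\nu_j$ may coincide, in which case the Hessian of the risk at the truth is singular.

### 4.2 Nearest neighbors and random forests

Distributional nearest neighbors and random forests produce probability weights $w_{ni}(x)$ and the estimator $\hat F_{n,x}=\sum_iw_{ni}(x)\mathbf 1_{[Y_i,\infty)}$. A smooth $k$-component forecast is obtained by minimizing $\sum_iw_{ni}(x)S(F_\theta,Y_i)$ over $\Theta$ at each $x$.

**Proposition 2.** *Let $I$ be compact and let $\hat\theta(x)$ be any measurable choice of a local minimizer. Conditionally on the sample,*
$$\mathcal R(F_{\hat\theta})-\mathcal R(F^*)\le2\rho\,\mathbb E\Big[\min_{\theta\in\Theta}\|F_\theta-F_X^*\|^2\Big]+8\rho\big(\mathcal R(\hat F_n)-\mathcal R(F^*)\big).$$

When the conditional distributions belong to the model, any local optimizer inherits the convergence rate of $\hat F_n$.

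## 5 Conclusion

For Gaussian location mixtures on the line with fixed variance and centers in a compact interval, local CRPS minimization loses at most a bounded factor in excess risk, whatever the data.

Several questions remain. For large $R/\sigma$ we locate $\sup_k\rho_{\rm free}(k,R)$ only between $e^{cR/\sigma}$ and $e^{2R^2/\sigma^2}$. The constants $C_k$ are not explicit, and Theorem 4 gives no bound on the number of iterations. Fitted variances and multivariate responses are not covered.

## A Gaussian determinants and angles

By scaling, we take $\sigma=1$ in all proofs. Let $\phi=\Phi'$ and write
$$\phi_t=\phi(\cdot-t),\qquad\Phi_t=\Phi(\cdot-t),\qquad\dot\phi_t=\partial_t\phi_t,\qquad\tilde f(t)=\int f\phi_t .$$
Then $\Phi_a-\Phi_b=\int_a^b\phi_t\,dt$ and $K(a,b):=\langle\phi_a,\phi_b\rangle=(4\pi)^{-1/2}e^{-(a-b)^2/4}$. Convolution with $\phi$ is injective on compactly supported distributions. This gives all the linear independence statements used below.

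For strictly increasing $x,y\in\mathbb R^s$, set
$$\psi_x=\phi_{x_1}\wedge\dots\wedge\phi_{x_s},\qquad M(x,y)=\langle\psi_x,\psi_y\rangle=\det[K(x_i,y_j)].$$
Empty determinants equal $1$, and $|\cdot|$ denotes the Euclidean norm. By Karlin and McGregor (1959), $M(x,y)$ equals $\prod_iK(x_i,y_i)$ times the probability that independent Brownian bridges from $x_i$ to $y_i$ over $[0,2]$ never meet. In particular $M(x,y)>0$.

### A.1 A determinant inequality

**Lemma 1.** $M(x,y)\ge e^{-|x-y|^2/4}\,\|\psi_x\|\,\|\psi_y\|$.

*Proof.* A nonnegative function $f$ is called MTP$_2$ if $f(z\vee z')f(z\wedge z')\ge f(z)f(z')$, with coordinatewise maximum and minimum. Products, marginals and pointwise limits preserve this property (Karlin and Rinott, 1980).

Consider the joint transition density of $s$ Brownian motions at the dyadic times of level $m$ in $[0,2]$, multiplied by the indicator that they are weakly ordered at these times. Each factor is MTP$_2$. Integrate out the intermediate positions and let $m\to\infty$. Bridges that meet almost surely cross, so the limit is $M(x,y)$. Hence $M$ is MTP$_2$, and
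$$B_{ij}(x,y):=\partial_{x_i}\partial_{y_j}\log M(x,y)\ge0 .$$

Up to factors depending on $x$ alone or $y$ alone, $M$ equals $\det[e^{x_iy_j/2}]$. Adding $t$ to every $y_j$ multiplies this determinant by $e^{t\sum_ix_i/2}$. So every row of $B$ sums to $1/2$, and by symmetry so does every column. Since the entries are nonnegative, $B$ has operator norm at most $1/2$.

With $\Delta=y-x$, we conclude that
$$\log\frac{M(x,x)M(y,y)}{M(x,y)^2}=\int_0^1\!\!\int_0^1\Delta^\top B(x+t\Delta,x+t'\Delta)\,\Delta\,dt\,dt'\le\frac{|\Delta|^2}2.\qquad\square$$

### A.2 Angles between subspaces

Call a list $\pi_1,\dots,\pi_s$ of compactly supported probability measures *ordered* if a draw $x$ from their product is almost surely strictly increasing.

Take two ordered lists $(\pi_b)$ and $(\pi_b')$ of length $s$, with independent draws $x$ and $y$. Put $v_b=\phi*\pi_b$ and $w_b=\phi*\pi'_b$, and let $V$ and $W$ be their spans. Then $\bigwedge v_b=\mathbb E\psi_x$, $\bigwedge w_b=\mathbb E\psi_y$, and

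$$\det[\langle v_a,w_b\rangle]=\mathbb E\,M(x,y)>0.\tag{2}$$

We write $\Pi_V$ for the orthogonal projection onto $V$.

**Lemma 2.** *There is $\kappa>0$ such that $\|\Pi_Vf\|\ge\kappa\|f\|$ for all $f\in W$, with the following bounds.*

*i) If $|x-y|\le\ell$ almost surely, then $\kappa\ge e^{-\ell^2/4}$.*

*ii) Suppose each $\pi_b$ is uniform on an interval $A_b$, possibly a point. Suppose each $\pi'_b$ is a finite mixture of uniform laws on intervals that contain $A_b$ or are contained in it. If all these intervals have length at most $R$, then $\kappa^2\ge c_s(1+R)^{-s}$, where $c_s>0$ depends only on $s$.*

*Proof.* Take $\kappa=\mathbb EM(x,y)/(\|\mathbb E\psi_x\|\,\|\mathbb E\psi_y\|)$. This is the product of the singular values of $\Pi_V:W\to V$. They are all at most $1$, so each is at least $\kappa$. Part i) follows from Lemma 1 and the triangle inequality.

For ii), multilinearity and the triangle inequality reduce the claim to the case where each $\pi_b'$ is uniform on one interval $A_b'$. The estimate of Graczyk and Sawyer (2021) states that, up to factors depending only on $s$,
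$$M(x,y)\asymp e^{-|x-y|^2/4}\prod_{i<j}\min\big(1,(x_j-x_i)(y_j-y_i)\big).$$
Put $m(x)=\prod_{i<j}\min(1,x_j-x_i)$. For $u,v>0$, the ratio $\min(1,uv)/(\min(1,u)\min(1,v))$ lies in $[1,1+|u-v|]$. Therefore, with constants depending on $s$,
$$c\,m(x)m(y)e^{-|x-y|^2/4}\le M(x,y)\le C\,m(x)m(y)e^{-|x-y|^2/8}.$$

Let $\bar m$ and $\bar m'$ be the suprema of $m$ on $\prod A_b$ and $\prod A_b'$. Integrating the upper bound gives
$$\|\mathbb E\psi_x\|^2\le C\bar m^2\prod_b(1+|A_b|)^{-1},$$
and likewise for $y$.

Define the core of an interval $A$ as its points at distance at least $\min(1,|A|)/4$ from both ends. On the product of the cores of the $A_b$ we have $m\ge4^{-s^2}\bar m$, and similarly for the $A_b'$. Since $A_b$ and $A_b'$ are nested, the probability that $x_b$ and $y_b$ lie in their cores with $|x_b-y_b|\le1$ is at least $c/(1+\max(|A_b|,|A_b'|))$. Integrating the lower bound over these events yields
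$$\kappa^2\ge c\prod_b\frac{(1+|A_b|)(1+|A_b'|)}{(1+\max(|A_b|,|A_b'|))^2}\ge c(1+R)^{-s}.\qquad\square$$

### A.3 Angles with a cone

Take nodes $a_1<\dots<a_s$, cut points $z_1<\dots<z_{s-1}$ and alternating signs $\epsilon_b\in\{\pm1\}$. Write $a^{(b)}$ for $a$ with its $b$-th entry removed, and define

$$u=\sum_{b=1}^s\epsilon_b\,M(z,a^{(b)})\,\phi_{a_b}.\tag{3}$$

Then $\epsilon_1\tilde u(t)$ is the determinant of $K$ with rows indexed by $(t,z_1,\dots,z_{s-1})$ and columns by $a$. Hence $\tilde u$ has sign $\epsilon_b$ on the $b$-th component of $\mathbb R\setminus\{z_1,\dots,z_{s-1}\}$.

**Lemma 3.** *Let the cut points divide a compact interval into non-degenerate closed intervals $J_1,\dots,J_s$, with $a_b\in J_b$. Put $\ell^2=\sum_b\max_{t\in J_b}|t-a_b|^2$. Let $g$ be bounded, vanish outside $\bigcup J_b$, and satisfy $\epsilon_bg\ge0$ a.e. on $J_b$. If $D=\phi*g\ne0$, there is a unit vector $T=\sum_b\epsilon_bc_b\phi_{a_b}$, with all $c_b\ge0$, such that*
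$$\langle T,D\rangle\ge e^{-\ell^2/2}\|D\|.$$

*Proof.* Let $V=\operatorname{span}(\phi_{a_b})$ and $\kappa=e^{-\ell^2/4}$. Apply Lemma 2 i) with $\pi_b=\delta_{a_b}$ and $\pi'_b$ proportional to $|g|$ on $J_b$ (uniform if $g$ vanishes there). This gives $\|\Pi_VD\|\ge\kappa\|D\|$.

Let $(v_b^*)$ be the basis of $V$ dual to $(\phi_{a_b})$, so that $\|v_b^*\|=\|\psi_{a^{(b)}}\|/\|\psi_a\|$. Since $\langle u,f\rangle=\epsilon_1\langle f\wedge\psi_z,\psi_a\rangle$ for all $f$, we have $\|u\|\le\|\psi_z\|\|\psi_a\|$. Moreover $|z-a^{(b)}|\le\ell$. So $\hat u=u/\|u\|$ satisfies, by Lemma 1,
$$\langle\hat u,\epsilon_bv_b^*\rangle\ge\frac{M(z,a^{(b)})}{\|\psi_z\|\|\psi_{a^{(b)}}\|}\|v_b^*\|\ge\kappa\|v_b^*\| .$$
Also $\langle u,D\rangle=\int g\tilde u\ge0$.

Let $T_0$ be the projection of $\Pi_VD$ onto the cone generated by the $\epsilon_b\phi_{a_b}$, and put $e=T_0-\Pi_VD$. Then $e\perp T_0$, and $e$ is a nonnegative combination of the $\epsilon_bv_b^*$. The triangle inequality gives $\langle\hat u,e\rangle\ge\kappa\|e\|$. If $e\ne0$, Bessel's inequality then gives
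$$\kappa\|e\|\le\langle\hat u,e\rangle\le\langle\hat u,T_0\rangle\le\sqrt{1-\kappa^2}\,\|T_0\|.$$
In all cases $\|\Pi_VD\|^2=\|T_0\|^2+\|e\|^2\le\|T_0\|^2/\kappa^2$, so $\|T_0\|\ge\kappa^2\|D\|$. As $\langle T_0,D\rangle=\|T_0\|^2$, the vector $T=T_0/\|T_0\|$ has the required property. $\square$

### A.4 Tails

The next lemma uses polynomial interpolation, as in the moment comparisons of Wu and Yang (2020).

**Lemma 4.** *Let $\tau$ be a signed measure on $[-B,B]$ that has at most $q$ atoms and no other mass, or has a step density with at most $q$ steps. Then $f=\phi*\tau$ satisfies $|f(y)|\le C\|f\|e^{-|y|}$, where $C$ depends only on $q$ and $B$.*

*Proof.* There is a monic polynomial $\omega$ of degree at most $q$, with all roots in $[-B,B]$, such that $\omega\tau$ has constant sign. Put $m=\max_{0\le l\le q}|\int t^ld\tau|$. Then $\int|\omega|\,d|\tau|\le Cm$. Newton interpolation of $t\mapsto\phi(y-t)$ at the roots of $\omega$ gives
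$$|f(y)|\le Cm\max_{l\le q}\sup_{|t|\le B}|\phi^{(l)}(y-t)|\le Cme^{-|y|}.$$

The monic Hermite polynomials $H_l$ satisfy $\int t^ld\tau=\int fH_l$. Choose $A=A(q,B)$ so that $\int_{|y|>A}|fH_l|\le m/2$ for all $l\le q$. The Cauchy–Schwarz inequality on $[-A,A]$ then gives $m\le C\|f\|$. $\square$

## B Proof of the results of Section 3.1

### B.1 Preliminaries

Let $r=G-F_\theta$. In a direction $(\dot\lambda,\dot\mu)$, the derivative of $F_\theta$ is $\dot F=\sum_j(\dot\lambda_j\Phi_{\mu_j}-\lambda_j\dot\mu_j\phi_{\mu_j})$. The first two derivatives of $\mathcal E_G$ are

$$-2\langle r,\dot F\rangle\qquad\text{and}\qquad2\|\dot F\|^2+4\sum_j\dot\lambda_j\dot\mu_j\tilde r(\mu_j)+2\sum_j\lambda_j\dot\mu_j^2\tilde r'(\mu_j).\tag{4}$$

Under the assumptions of Theorem 1, $\tilde r$ therefore vanishes at active centers interior to $I$. If two active centers $\mu_i,\mu_j$ equal an interior point $a$, the direction $\dot\mu_i=1/\lambda_i$, $\dot\mu_j=-1/\lambda_j$ gives $\tilde r'(a)\ge0$.

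Fix a competitor $\theta'$ with $D=F_{\theta'}-F_\theta\neq0$. Then $\mathcal E_G(\theta)=\|r\|^2$ and $\mathcal E_G(\theta')=\|r-D\|^2$. For a unit vector $T$ and $\kappa\in(0,1]$,

$$\langle r,T\rangle\le0\ \text{ and }\ \langle D,T\rangle\ge\kappa\|D\|\quad\Longrightarrow\quad\|r\|^2\le\kappa^{-2}\|r-D\|^2.\tag{5}$$

Indeed, the assumptions give $\langle r,D\rangle\le\langle r,D-\langle D,T\rangle T\rangle\le\sqrt{1-\kappa^2}\|r\|\|D\|$. Expanding $\|r-D\|^2$ then proves (5).

Let $\alpha_1<\dots<\alpha_p$ be the distinct active centers of $\theta$, called *atoms*. We have $D=\phi*g$, where the step function $g$ is the mixing c.d.f. of $\theta'$ minus that of $\theta$. It vanishes outside $I$ and can decrease only at atoms. Hence there are points
$$\min I=\gamma_0\le\alpha_1\le\gamma_1\le\dots\le\alpha_p\le\gamma_p=\max I$$
such that, almost everywhere, $g\ge0$ on $P_i=[\gamma_{i-1},\alpha_i]$ and $g\le0$ on $N_i=[\alpha_i,\gamma_i]$.

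We call $P_i$ and $N_i$ the *pieces* of $\alpha_i$. On each of them, $|g|$ is nonincreasing in the distance to $\alpha_i$. A piece is *null* if $g$ vanishes a.e. on it.

### B.2 Proof of Theorem 1 for free weights

Form two lists, each in left-to-right order.

- $\mathcal V_0$ consists of the gaps $[\alpha_i,\alpha_{i+1}]$ and the singletons $\{\alpha_i\}$ interior to $I$, each with its uniform law.
- $\mathcal W$ consists of $P_1,N_1,\dots,P_p,N_p$, omitting $P_1$ if $\alpha_1=\min I$ and $N_p$ if $\alpha_p=\max I$. Each non-null piece carries the law proportional to $|g|$.

Let $V_0$ and $W$ be the spans of these laws convolved with $\phi$. Then $D\in W$, and $r\perp V_0$ by (4).

Say that an interval *fits* a piece of $\alpha_i$ if it has $\alpha_i$ as an endpoint and extends from it on the side of that piece, no further than the next atom or the end of $I$. The singleton $\{\alpha_i\}$ fits both pieces. The list $\mathcal W$ has one more entry than $\mathcal V_0$, and the $b$-th entry of $\mathcal V_0$ fits the entries $b$ and $b+1$ of $\mathcal W$.

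Suppose an ordered list of intervals, with span $V$, fits the non-null pieces entry by entry. Each of the intervals defining $Q=Q(\theta)$ is made of at most two pieces, so Lemma 2 i) applies with $\ell^2=2Q$. Thus

$$\|\Pi_Vf\|\ge\kappa\|f\|\quad\text{for }f\in W,\qquad\kappa^2\ge e^{-Q}.\tag{6}$$

*Case 1: some entry of $\mathcal W$ is null.* Delete it and match the other entries with $\mathcal V_0$ in order. Then delete any other null pieces together with their partners. This gives (6) with $V\subset V_0$, and (5) applies with $T$ proportional to $\Pi_VD$.

*Case 2: no entry of $\mathcal W$ is null.* We first find a vector $v$ such that $\langle r,v\rangle\le0$ and $V=V_0+\mathbb Rv$ satisfies (6).

If $\alpha_1=\min I$, take $v=-\phi_{\alpha_1}$ and add $\{\alpha_1\}$ to $\mathcal V_0$. Otherwise, if $\alpha_p=\max I$, take $v=\phi_{\alpha_p}$ and add $\{\alpha_p\}$.

Suppose now that all atoms are interior. Since no piece is null, $\theta'$ has a center in each component of $\mathbb R\setminus\{\alpha_1,\dots,\alpha_p\}$. So $p<k$, and there are two possibilities.

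- *Some component of $\theta$ has weight zero.* Moving its center $t$ slightly preserves $F_\theta$ and local minimality, so we may assume that $t$ is not an atom. Then $v=\Phi_t-\Phi_{\alpha_1}$ satisfies $\langle r,v\rangle\le0$. In $\mathcal V_0$, split the gap containing $t$ at $t$. If $t$ lies in no gap, add the interval between $t$ and the nearest atom. The new list fits $\mathcal W$.
- *Some atom $a$ is repeated.* Then $\tilde r'(a)\ge0$. Since $\dot\phi_a\notin V_0$, an arbitrarily small perturbation of $r$ within $V_0^\perp$ makes this inequality strict. The conclusion of (5) is continuous in $r$, so it suffices to treat the perturbed $r$. For $t$ slightly larger than $a$, we have $\langle r,\Phi_t-\Phi_{\alpha_1}\rangle=-\int_a^t\tilde r<0$. We then proceed as in the first possibility.

Next choose $0\ne D_0\in W$ orthogonal to $V_0$, and let $s=\dim W$. The function $\tilde D_0$ vanishes at each interior atom and somewhere inside each gap, which gives $s-1$ zeros. By (2) it has no other zero. It is also proportional to the determinant with one variable row and $s-1$ rows at these zeros, so it changes sign at each of them.

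It follows that
$$U(t):=\langle D_0,\Phi_t-\Phi_{\alpha_1}\rangle=-\int_{\alpha_1}^t\tilde D_0$$
vanishes at the atoms and has a constant strict sign elsewhere on $I$. Its derivative is nonzero at any boundary atom. Choose the sign of $D_0$ so that $U\ge0$ on $I$. Then
$$\langle D_0,v\rangle>0,\qquad\langle D_0,D\rangle=\sum_j\lambda'_jU(\mu'_j)\ge0 .$$

Put $v^\perp=v-\Pi_{V_0}v$. If $\langle D,v^\perp\rangle\ge0$, then $\langle r,\Pi_VD\rangle\le0$, and (5) applies with $T$ proportional to $\Pi_VD$. Otherwise, choose $\tau>0$ such that $D+\tau D_0\perp v^\perp$. By (6),
$$\|\Pi_{V_0}D\|=\|\Pi_V(D+\tau D_0)\|\ge\kappa\|D+\tau D_0\|\ge\kappa\|D\|,$$
and (5) applies with $T$ proportional to $\Pi_{V_0}D$.

In every case $\mathcal E_G(\theta)\le e^{Q}\mathcal E_G(\theta')$. $\square$

### B.3 Proof of Theorem 1 for equal weights

Let $\mathcal C(\mu,I)$ be the cone generated by:

- $\phi_a$, for centers $a>\inf I$;
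- $-\phi_a$, for centers $a<\sup I$;
- $-\dot\phi_a$, for repeated centers $a$ interior to $I$.

By (4), stability means that $\langle r,T\rangle\le0$ for all $T$ in this cone. Theorem 1 thus follows from (5) and the next lemma.

**Lemma 5.** *Let $I$ be compact, $\mu,\nu\in I^k$ and $D=F_\nu-F_\mu\ne0$. There is a unit vector $T\in\mathcal C(\mu,I)$ with $\langle T,D\rangle\ge e^{-Q(\mu)}\|D\|$.*

*Proof.* The unit vectors of the cone form a compact set, so by continuity we may assume that no $\nu_j$ is an atom of $\mu$. Then $g$ jumps down at each atom, and every atom has a non-null piece. Since $g$ takes values in $k^{-1}\mathbb Z$, an atom with two non-null pieces is repeated and interior.

Group the non-null pieces into maximal runs of the same sign, and cut $I$ into consecutive intervals containing one run each. Number the atoms of a run $y_0,\dots,y_m$, from the left if the run is negative and from the right if it is positive. The atoms $y_1,\dots,y_m$ are interior to $I$ and belong to no other run.

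Use $y_0,\dots,y_m$ as nodes, omitting $y_m$ if $m$ is odd. Around each node of odd index, cut out an interval of small length $\delta$, replace $g$ by $0$ there, and give that interval the opposite sign. We obtain intervals with alternating signs and one node each.

Two nodes can coincide only at a repeated interior atom $a$, where a positive interval is followed by a negative one. In that case, move the second node to $a+\delta$.

At most one unused atom separates a point of an interval from its node. Using $(l+l')^2\le2(l^2+l'^2)$, we get $\ell^2\le2Q(\mu)+o(1)$ as $\delta\to0$. Lemma 3 gives unit vectors $T_\delta$ with
$$\langle T_\delta,D\rangle\ge e^{-Q(\mu)}\|D\|-o(1).$$

At a split node, the contribution to $T_\delta$ is
$$c\phi_a-c'\phi_{a+\delta}=(c-c')\phi_a-c'\delta\,\frac{\phi_{a+\delta}-\phi_a}{\delta},\qquad c,c'\ge0 .$$
The basis rewritten in this way converges to a linearly independent family, so the coefficients of $T_\delta$ in it stay bounded. A subsequence of $T_\delta$ therefore converges to a unit vector of $\mathcal C(\mu,I)$. $\square$

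**Proof of Corollary 1.** If $\hat\theta$ is a local minimizer for $G$, the definition of $\rho$ and the triangle inequality give
$$\|F_{\hat\theta}-F^*\|\le\sqrt\rho\,\min_\theta\|F_\theta-F^*\|+(1+\sqrt\rho)\|G-F^*\|.$$
Hence

$$\|F_{\hat\theta}-F^*\|^2\le2\rho\min_\theta\|F_\theta-F^*\|^2+8\rho\|G-F^*\|^2.\tag{7}$$

For the empirical distribution $G$, we have $\mathbb E\|G-F^*\|^2=n^{-1}\int F^*(1-F^*)$. $\square$

## C Proof of the results of Section 3.2

**Upper bound in i).** In Appendix B.2, the law on each non-null piece is a finite mixture of uniform laws on intervals with one end at its atom. These intervals are nested with any interval that fits the piece, so Lemma 2 ii) applies.

The lists have length at most $2p-1$ in Case 1 and when there is a boundary atom. Otherwise they have length $2p\le2k-2$. Thus (6) also holds with $\kappa^2\ge c_k(1+R)^{-(2k-1)}$, and the rest of the proof is unchanged.

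**Lower bound in i).** Put $h=R/k$, $I=[0,R]$ and $\alpha_i=ih$ for $0\le i\le k$. Since $\rho_{\rm free}\ge1$, we may assume that $h$ exceeds a large universal constant.

For $0\le i<k$, let $e_{2i}$ and $e_{2i+1}$ be the unit vectors in the directions of $\phi_{\alpha_i}$ and $\Phi_{\alpha_i}-\Phi_{\alpha_{i+1}}$. Let $e_0'$ be the unit vector in the direction of $\dot\phi_{\alpha_0}$, which is orthogonal to $e_0$. Put $N=2k-1$.

For a universal constant $C$,
$$|\langle e_i,e_j\rangle|\le\xi^{|i-j|},\qquad\xi=Ch^{-1/2}\le1/10,$$
and the same holds with $e_0'$ in place of $e_0$. Indeed, $\|\Phi_0-\Phi_h\|^2\ge h/2$, so these products are $O(h^{-1/2})$ for $|i-j|=1$ and $O(h^{-1})$ for $|i-j|=2$. For $|i-j|\ge3$, the underlying points or intervals are at least $|i-j|h/6$ apart, and the Gaussian decay of $K$ gives the bound. In particular, the Gram matrix of $e_0',e_0,\dots,e_N$ has all eigenvalues at least $1/2$.

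*A direction almost orthogonal to the tangent space.* Let $D=\sum_{j=1}^Nx_je_j$ be orthogonal to $e_1,\dots,e_{N-1}$, with $x_N=-1$. Then $\|D\|^2\ge1/2$.

Put $m=\max_j|x_j|(4\xi)^{j-N}$. For $1\le i<N$, orthogonality gives
$$|x_i|(4\xi)^{i-N}\le m\sum_{l\ge1}\big(4^{-l}+(4\xi^2)^l\big)\le m/2 .$$
So the maximum is attained at $j=N$, and $m=1$. Consequently $|\langle D,e_0\rangle|$ and $|\langle D,e_0'\rangle|$ are at most $(4\xi)^N/3$.

Let $V=\operatorname{span}(e_0',e_0,\dots,e_{N-1})$ and $A=(4\xi)^{-2N}>8$. We obtain $\|\Pi_VD\|^2\le4/(9A)$. Hence $r_0=D-\Pi_VD$ satisfies

$$r_0\perp V,\qquad\|r_0\|^2>A\|r_0-D\|^2.\tag{8}$$

Smooth compactly supported functions in $V^\perp$ are dense in $V^\perp$, because $V$ has finite dimension. We replace $r_0$ by such a function, keeping (8).

*Realization by mixtures.* By Cramer's rule and (2), the $x_j$ strictly alternate in sign. As $N$ is odd, $x_1<0$. Therefore
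$$D=\sum_{i=0}^kb_i\Phi_{\alpha_i}-\sum_{i=1}^{k-1}d_i\phi_{\alpha_i},\qquad\sum_ib_i=0,\quad b_0<0<b_k.$$

For small $\varepsilon>0$, define two mixtures of $k$ components.

- $\theta$ has centers $\alpha_0,\dots,\alpha_{k-1}$. Its weights are $\lambda_0=\varepsilon|b_0|$ and $\lambda_i=(1-\lambda_0)/(k-1)$ for $i\ge1$.
- $\theta'$ has centers $\alpha_i+\varepsilon d_i/\lambda_i$ with weights $\lambda_i+\varepsilon b_i$ for $1\le i<k$, and the center $\alpha_k$ with weight $\varepsilon b_k$.

Then $F_{\theta'}-F_\theta=\varepsilon D+O(\varepsilon^2)$ in $L^2$. The density of $F_\theta$ is bounded below on the support of $r_0$, uniformly for small $\varepsilon$. So $G=F_\theta+\varepsilon r_0$ belongs to $\mathcal P_1$ for small $\varepsilon$.

Since $r_0\perp V$, (4) shows that $\theta$ is a critical point of $\mathcal E_G$, with Hessian
$$2\|\dot F\|^2+2\varepsilon\sum_{i\ge1}\lambda_i\dot\mu_i^2\,\tilde r_0'(\alpha_i).$$
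The first term is a fixed positive definite form in the variables $(\dot\lambda_i,\lambda_i\dot\mu_i)$ with $\sum_i\dot\lambda_i=0$. The weights $\lambda_i$, $i\ge1$, stay bounded below. So the Hessian is positive definite for small $\varepsilon$.

By (8), $\mathcal E_G(\theta)>A\,\mathcal E_G(\theta')$ for small $\varepsilon$. Finally, $A=(h/(16C^2))^{2k-1}$.

**Upper bound in ii).** We use Theorem 3, whose proof does not depend on this section. Let $\mu$ be a local minimizer and $\nu$ a global one, and note that $\eta\le\|G-F_\nu\|$. If $\eta\le1/C_k$, then $\|F_\mu-F_\nu\|\le C_k\eta$. Otherwise $\|F_\mu-F_\nu\|\le\|g\|\le\sqrt R\le C_k\sqrt R\,\eta$. The triangle inequality concludes.

**Lower bound in ii).** Take $I=[-R/2,R/2]$, $\mu=(0,\dots,0)$ and
$$G=k^{-1}\big(\delta_{-R/2}+(k-2)\delta_0+\delta_{R/2}\big).$$
By symmetry $\tilde r(0)=0$. For $k\ge7$, we have $\tilde r'(0)\ge\big(\frac{k-2}k-\frac1{\sqrt2}\big)\phi(0)>0$. By (4), $\mu$ is a critical point with positive definite Hessian.

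As $R\to\infty$, $\mathcal E_G(\mu)\sim R/k^2$. On the other hand, $\nu=(-R/2,0,\dots,0,R/2)$ satisfies $\mathcal E_G(\nu)\le\|\Phi-\mathbf 1_{[0,\infty)}\|^2$ by convexity. Together with $\rho_{\rm eq}\ge1$, this proves the bound. $\square$

## D Proof of the results of Section 3.3

**Proof of Theorem 3.** Put $D=F_\nu-F_\mu$. Since $\|D\|_\infty\le1$, it suffices to find $C$ such that $\eta\le1/C$ implies $\|D\|+\|D\|_\infty\le C\eta$. If there is none, there is a sequence of instances $(I,G,\mu,\nu)$ with

$$\eta\to0,\qquad\frac{\eta}{\|D\|+\|D\|_\infty}\to0.\tag{9}$$

Pass to a subsequence along which all differences among the $2k$ points $\mu_j,\nu_j$ converge in $[-\infty,\infty]$. These points then form clusters of bounded diameter whose mutual distances tend to infinity.

*Case 1: every cluster contains as many $\mu_j$ as $\nu_j$.* Write $D=\sum_cD_c$, where $D_c$ collects the terms of cluster $c$. Let $y_c$ be a point of that cluster and $\delta=\max_c\|D_c\|$. Lemma 4 gives $|D_c(y)|\le C\delta e^{-|y-y_c|}$, so $\|D\|+\|D\|_\infty\le C\delta$.

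Apply Lemma 5 to a cluster $c$ attaining the maximum, with its convex hull as the interval. This gives a unit vector $T\in\mathcal C(\mu,I)$ with $\langle T,D_c\rangle\ge c_0\delta$, where $c_0>0$ is fixed along the sequence. Lemma 4 gives $|T(y)|\le Ce^{-|y-y_c|}$, since each $\dot\phi_a$ is a limit of difference quotients. By stability,
$$0\ge\langle T,r\rangle=\langle T,D\rangle+\langle T,G-F_\nu\rangle\ge c_0\delta-o(\delta)-C\eta .$$
This contradicts (9).

*Case 2: some cluster is unbalanced.* The function $g$ is constant between clusters, nonzero between some two of them, and zero near $\pm\infty$. So there is a cluster with $g\ge0$ just to its left and $g\le0$ just to its right, these two values not both being zero.

After translation and extraction, the points of this cluster converge. Let $\mu_\infty$ collect the limits of its fitted centers. The intervals $I$ converge to a line or half-line $I_\infty$. The functions $g$ converge a.e. to a nonzero step function $g_\infty$ with values in $k^{-1}\mathbb Z$ and $g_\infty(-\infty)\ge0\ge g_\infty(+\infty)$. Put $D_\infty=\phi*g_\infty$. Since $\eta\to0$, we have $\tilde r\to\tilde D_\infty$ in $C^1$ on compact sets.

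The first-order conditions pass to the limit. Suppose two fitted centers converge to the same interior point $a$. Either they are equal, and $\tilde r'\ge0$ there, or Rolle's theorem gives a zero of $\tilde r'$ between them. In both cases $\tilde D_\infty'(a)\ge0$. Hence

$$\int TD_\infty\le0\quad\text{for all }T\in\mathcal C(\mu_\infty,I_\infty).\tag{10}$$

Cut $\mathbb R$ into the smallest number of intervals on which $g_\infty$ is alternately nonnegative and nonpositive. In a positive interval, take as node the supremum of the points where $g_\infty>0$. In a negative interval, take the infimum of the points where $g_\infty<0$. These nodes are finite, and $g_\infty$ jumps down at each of them, so they are centers of $\mu_\infty$. Two nodes coincide only at a jump of size at least $2/k$ from a positive to a negative value, hence at a repeated interior center.

Form the vector (3), splitting coincident nodes, normalizing and passing to the limit as in Lemma 5. We obtain a unit vector $u\in\mathcal C(\mu_\infty,I_\infty)$ with $g_\infty\tilde u\ge0$ a.e. Since $\tilde u$ is analytic and not identically zero,
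$$\int uD_\infty=\int g_\infty\tilde u>0 .$$
This contradicts (10). $\square$

**Proof of Theorem 4.** By (4),
$$\partial_j\mathcal E_G=\frac2k\tilde r(\mu_j),\qquad\partial_i\partial_j\mathcal E_G=\frac2{k^2}K(\mu_i,\mu_j)+\frac2k\tilde r'(\mu_j)\mathbf 1_{\{i=j\}} .$$
Here $0<K\le0.29$, and
$$\tilde r'(t)=\int\phi(t-y)\,G(dy)-\frac1k\sum_jK(t,\mu_j)\le0.4 .$$
The eigenvalues of the Hessian are thus at most $1.4/k$. Each step therefore lowers $\mathcal E_G$ by at least $0.3\gamma|\nabla\mathcal E_G|^2$.

The function $\mathcal E_G$ is coercive, because $1-F_\mu\ge1/(2k)$ to the left of $\max_j\mu_j$ and $F_\mu\ge1/(2k)$ to the right of $\min_j\mu_j$. It is real analytic, because $\Phi$ is entire and bounded on horizontal strips. A bounded gradient sequence of an analytic function converges when each step decreases the function by at least a fixed multiple of the gradient norm times the step length (Absil et al., 2005). So the iterates converge, and their limit is a critical point.

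By the mean value theorem, each step multiplies $\mu_i-\mu_j$ by $1-\frac{2\gamma}k\tilde r'(\zeta)$, for some $\zeta$ between $\mu_i$ and $\mu_j$. This factor is at least $0.2$, so the centers remain distinct.

Suppose two centers converge to a point $a$ where the limiting residual has $\tilde r'(a)<0$. Then the factor eventually exceeds $1$, and their distance cannot tend to zero. This is a contradiction, so the limit is stable. $\square$

**Proof of Corollary 2.** By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, the empirical distribution $G$ satisfies $\|G-F_\nu\|_\infty^2\le\log(2/\delta)/(2n)$ with probability at least $1-\delta$. On this event, apply Theorems 4 and 3. $\square$

## E Proofs for Section 4

**Proof of Proposition 1.** We may center $X$, which only reparametrizes the model. Let $P$ be the law of $(X,\xi)$ and $P_n$ its empirical measure. Define
$$\varepsilon=\sup_H\big(|(P_n-P)\mathbf 1_H|+|(P_n-P)(X\mathbf 1_H)|\big),$$
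where $H$ ranges over the half-spaces of $\mathbb R^{d+1}$. These are bounded VC classes, so $\mathbb E\varepsilon\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By the bounded differences inequality, $\varepsilon^2\le C\log(2/\delta)/n$ with probability at least $1-\delta$. We work on this event, where $\varepsilon$ is below any prescribed constant by the assumption on $n$.

Let $(\beta,\mu)$ be a local minimizer. Put $b=|\beta-\beta_*|$ and $Z=(\beta_*-\beta)^\top X$, so that the residual is $\xi+Z$. Let $h(z)=\mathbb E\Phi(\xi+z)$, a c.d.f. with positive continuous density. Any c.d.f. evaluated at $\xi+Z$ is an average of indicators of half-spaces, so its empirical deviations are controlled by $\varepsilon$.

Stationarity in $\beta$ reads $P_n[X(2F_\mu(\xi+Z)-1)]=0$. It gives
$$\frac1k\sum_j\operatorname{Cov}(Z,h(Z-\mu_j))\le2b\varepsilon .$$
All terms are nonnegative, so

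$$\operatorname{Cov}(Z,h(Z-\mu_1))\le2kb\varepsilon.\tag{11}$$

Stationarity in $\mu_1$ reads
$$P_n\Phi(\mu_1-\xi-Z)=\frac1k\sum_j\Phi\Big(\frac{\mu_1-\mu_j}{\sqrt2}\Big)\in\Big[\frac1{2k},1-\frac1{2k}\Big].$$
Hence $\mathbb Eh(Z-\mu_1)\in[\frac1{4k},1-\frac1{4k}]$. Choose $L$ with $h(-L)\le\frac1{8k}$ and $h(L)\ge1-\frac1{8k}$. The events $\{Z\ge\mu_1-L\}$ and $\{Z\le\mu_1+L\}$ then each have probability at least $\frac1{8k}$.

As $X$ is bounded and centered with invertible covariance, there is $q>0$, independent of $\beta$, such that $\{Z\ge qb\}$ and $\{Z\le-qb\}$ each have probability at least $q$. Let $Z'$ be an independent copy of $Z$. With probability at least $\min(q,\frac1{8k})^2$,
$$Z\ge\max(\mu_1-L,qb)\quad\text{and}\quad Z'\le\min(\mu_1+L,-qb).$$
On this event, the interval $[Z'-\mu_1,Z-\mu_1]$ has length at least $2qb$ and meets $[-L,L]$. Therefore
$$\operatorname{Cov}(Z,h(Z-\mu_1))=\tfrac12\mathbb E\big[(Z-Z')\big(h(Z-\mu_1)-h(Z'-\mu_1)\big)\big]\ge c\,b\min(b,1).$$
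Comparing with (11) gives $b\le C\varepsilon$.

The empirical distribution $G$ of the residuals thus satisfies $\|G-F_\nu\|_\infty\le\varepsilon+Cb\le C\varepsilon$. Since $\mu$ is stable for $G$, Theorem 3 gives $\|F_\mu-F_\nu\|\le C\varepsilon$. The excess risk is at most
$$2\|F_\mu-F_\nu\|^2+2\|\phi\|^2\,\mathbb EZ^2\le C\varepsilon^2.\qquad\square$$

**Proof of Proposition 2.** Apply (7) with $G=\hat F_{n,x}$ and with $F_x^*$ in place of $F^*$, and integrate over the law of $X$. $\square$
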